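# Population Thresholds for Approximate Markov-Nash Equilibria in Lipschitz Graph Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon mean field games yield local Markov policies that are nearly optimal for all but a fraction $p$ of the agents, once the number $N$ of agents is large enough. For mean field policies, $N$ may have to be exponential in the horizon $T$. We ask how large $N$ must be before *any* tuple of local Markov policies has this property. We consider finite state and action spaces with Lipschitz, possibly time-dependent rewards and transitions. On the negative side, we construct a game with 44 states, two actions and an absolute Lipschitz constant in which, on the complete graph, every tuple has exploitability $\Omega(T)$ for all $N$ between a constant and $2^{\Omega(T)}$. On the positive side, we prove that for $p>0$, an $(\varepsilon,p)$-Markov-Nash equilibrium exists on every graph once $N$ exceeds a polynomial in $T$, $1/\varepsilon$, $1/p$ and the model parameters. This is an existence result, and the polynomial has large degree. For fixed accuracy, fixed and sufficiently large model parameters, large $T$ and small $p$, the worst-case population threshold is therefore $\exp(\Theta(\min\{T,\log(T/p)\}))$.

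## 1 Introduction

In a large multi-agent system, one would like each agent to act on its own current state alone. Mean field games (Huang et al., 2006; Lasry & Lions, 2007) justify such policies by showing that they form approximate Nash equilibria in sufficiently large systems. If the required population is unrealistically large, there are two possible explanations. The mean field solution may be a poor choice among local policies, or no good choice may exist. We show that both occur in the worst case, and that the answer depends on whether a few agents may be excused from optimality.

**Mean field games on graphs.** Saldi et al. (2018) proved the approximate Markov-Nash property in discrete time. Cui & Koeppl (2022) extended it to dense graphs converging to a graphon, under Lipschitz conditions on the model and the equilibrium policy. Their guarantee covers a fraction $1-p$ of the agents, because convergence in cut norm leaves some neighborhoods uncontrolled. They also point out that exact equilibria in local policies are not guaranteed to exist. Later work treats more general kernels and interactions (Lacker & Soret, 2023; Amini et al., 2026) and stronger modes of convergence (Djete & Touzi, 2026).

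**Long horizons.** Closest to our work are Yardim et al. (2024), who ask whether polynomially many agents suffice for the mean field approximation. Their Theorem 3.2 bounds its exploitability by $e^{O(T)}/\sqrt N$. Their Theorem 3.3 gives a Lipschitz game whose mean field equilibrium leaves every agent with exploitability $\Omega(T)$ unless $N=\Omega(2^T)$. This lower bound concerns one policy, and they remark that a different policy appears to do well in their example. We are not aware of an earlier exponential lower bound for all policy tuples, or of a polynomial upper bound for general Lipschitz dynamics.

**Imperfect recall and pivotal agents.** Local Markov policies forget the past, and games with imperfect recall can lack equilibria in behavior strategies (Wichardt, 2008). Large populations usually repair such failures through purification. The theorem of Azrieli & Shmaya (2013), however, needs individual influences below $1/\sqrt N$, whereas over a long horizon one agent can change the whole population. Independent noise limits the number of pivotal players (Fudenberg et al., 1998; Al-Najjar & Smorodinsky, 2000), but our model need not contain such noise. Excusing some players is also known to give simpler equilibria in normal form games (Arieli & Babichenko, 2017).

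**Our contribution.** In the finite graph game of Cui & Koeppl (2022), with time-dependent Lipschitz data, we prove: (i) that approximate equilibria for all agents can fail to exist until $N$ is exponential in $T$; (ii) more generally, that $\Omega(\min\{N,T/\log N\})$ agents may have to be excused; and (iii) that excusing any fixed positive fraction reduces the required population to a polynomial, on every graph. Thus the parameter $p$, which was introduced to handle irregular neighborhoods, separates exponential from polynomial populations even on the complete graph.

## 2 Dense graph games

**Finite agent graph game.** Fix a simple graph on $\mathcal V_N=\{1,\dots,N\}$ with adjacency matrix $(\xi_{ij})$, finite state and action spaces $\mathcal X,\mathcal U$, and times $\mathcal T=\{0,\dots,T-1\}$. Let $\mathcal B_1(\mathcal X)$ denote the measures of mass at most one, with the $L_1$ norm $\|\cdot\|$. Agent $i$ chooses a local Markov policy $\pi^i\in\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$. With draws that are conditionally independent across agents,

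$$X^i_0\sim\mu_0,\quad U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\quad X^i_{t+1}\sim P_t(\cdot\mid X^i_t,U^i_t,\mathbb G^i_t),\quad \mathbb G^i_t=\frac1N\sum_j\xi_{ij}\delta_{X^j_t}.$$

Under the tuple $\boldsymbol\pi\in\Pi^N$, its objective and exploitability are

$$J_i(\boldsymbol\pi)=\mathbb E\sum_{t\in\mathcal T}r_t(X^i_t,U^i_t,\mathbb G^i_t),\qquad \mathcal E_i(\boldsymbol\pi)=\max_{\hat\pi\in\Pi}J_i(\hat\pi,\boldsymbol\pi^{-i})-J_i(\boldsymbol\pi).$$

The maximum is attained by a deterministic policy, since an agent can draw its action for every $(t,x)$ in advance.

**Assumption 1.** Rewards lie in $[0,1]$. For some $L\ge1$, all maps $\nu\mapsto r_t(x,u,\nu)$ and $\nu\mapsto P_t(\cdot\mid x,u,\nu)$ are $L$-Lipschitz on $\mathcal B_1(\mathcal X)$.

**Remark 1.** Time dependence is allowed by Remark 1 of Cui & Koeppl (2022). It can be removed by storing the time in the state, which multiplies $|\mathcal X|$ by $T$ and preserves $L$.

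**Definition 1.** For $p\ge0$, a tuple $\boldsymbol\pi$ is an *$(\varepsilon,p)$-Markov-Nash equilibrium* if at most $\lceil pN\rceil$ agents have $\mathcal E_i(\boldsymbol\pi)>\varepsilon$.

For $p>0$, this is the notion used by Cui & Koeppl (2022).

**Definition 2.** Fix $|\mathcal X|,|\mathcal U|,L,\varepsilon$. The *population threshold* $N^*(T,p)$ is the least $N'$ such that every game with these parameters and horizon $T$ satisfying Assumption 1 has an $(\varepsilon,p)$-Markov-Nash equilibrium on every graph with $N\ge N'$ vertices.

## 3 Theoretical analysis

All proofs are in Appendix A. As a baseline, the usual mean field argument shows that exponentially many agents suffice, as in Theorem 3.2 of Yardim et al. (2024).

**Proposition 1.** Under Assumption 1, every graph admits a tuple with $\max_i\mathcal E_i\le6T(1+L)^T\sqrt{|\mathcal X|/N}$.

Our first main result shows that no choice of policies removes the exponential.

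**Theorem 1.** There are absolute constants $C,L_0\in\mathbb N$ with the following property. For all integers $m,T\ge1$, there is a game with horizon $T$, $|\mathcal X|=44$ and $|\mathcal U|=2$, satisfying Assumption 1 with $L=L_0$, such that whenever

$$Cm\le N\le2^{T/(Cm)},$$

every tuple $\boldsymbol\pi\in\Pi^N$ on the complete graph has more than $m$ agents with $\mathcal E_i(\boldsymbol\pi)>T/1000$.

The policies may be randomized, differ between agents and depend on $N$. The theorem therefore applies to every learning scheme that outputs local Markov policies. For $m=1$, it gives the exponential lower bound.

As $m$ grows, the range of $N$ shrinks quickly. Our second main result shows that no construction can keep an exponential range when a fixed fraction of the agents is excused.

**Theorem 2.** There is an absolute constant $K_0$ with the following property. Suppose Assumption 1 holds and $N\ge K^{800}$ for an integer $K\ge\max\{K_0,T,|\mathcal X|,|\mathcal U|,L\}$. Then every graph on $N$ vertices admits a tuple $\boldsymbol\pi\in\Pi^N$ with

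$$\frac1N\sum_i\mathcal E_i(\boldsymbol\pi)\le\frac1K.$$

In particular, $\boldsymbol\pi$ is an $(\varepsilon,p)$-Markov-Nash equilibrium whenever $\varepsilon p\ge1/K$.

No contraction, positivity of transitions or graph convergence is assumed. By the example of Yardim et al. (2024), the mean field equilibrium cannot in general serve as $\boldsymbol\pi$. We have not optimized the exponent.

**Corollary 1.** Fix $|\mathcal X|\ge44$, $|\mathcal U|\ge2$, $L\ge L_0$ and $\varepsilon>0$. Uniformly over all sufficiently large $T$ and all $0\le p\le1/C$,

$$\log N^*(T,p)=\Theta\big(\min\{T,\log(T/p)\}\big),$$

where $\log(T/0)=\infty$. The same holds with accuracy $\varepsilon T$ in place of $\varepsilon$, provided $\varepsilon\le1/1000$.

## 4 Constructions

### A game without approximate equilibria

The game of Theorem 1 first amplifies its initial fluctuation into a random common sign $\omega$, using an instability like that of Yardim et al. (2024). Since agents cannot remember $\omega$, a repeated test forces every nearly optimal agent to commit to one role. An epidemic then announces which roles are occupied, even if by a single agent. The roles form an inspection game with no pure equilibrium.

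Let $\alpha=10^{-3}$, let $\Lambda$ be a large absolute constant, and set $M=100m$ and $\ell=\lfloor T/(10M)\rfloor$. The actions are $0$ and $1$. The states are:

- *voters* with a sign (2 states);
- *players* with a sign (2 states);
- *entrants*, who are thieves or guards and carry a binary tag (4 states);
- *referees* with a sign and one binary flag for each entrant state (32 states);
- absorbing states with *prizes* $0$, $0.7$, $0.8$ and $1$ (4 states).

An agent in state $x$ with neighborhood field $\mathbb G$ uses the measure $\nu=\mathbb G+(1-\mathbb G(\mathcal X))\delta_x$. On the complete graph, this is the empirical distribution of all states. To *probe* a set $A\subseteq\mathcal X$ is to draw a fresh bit that succeeds with probability $\min\{1,\Lambda\nu(A)\}$. States not mentioned in a step stay unchanged.

**Voting.** All agents start as voters with uniform signs. In each of $\ell$ steps, a voter draws a new sign whose mean is $\Lambda$ times the mean voter sign under $\nu$, clipped to $[-1,1]$. In one further step, it keeps its sign and becomes a referee with all flags off with probability $\alpha$, or a player otherwise.

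**Rounds.** There follow $M$ rounds. Each consists of a thief gate, a guard gate, signaling and settlement.

- *Gate ($\ell+2$ steps).* In the first step, a player flips its sign if it plays $1$. In each later step, its transition uses a sign $\hat\omega$, which is $+$ if a probe of the referees with sign $+$ succeeds, and $-$ otherwise. In the $\ell$ middle steps, the player must play $0$ if its sign equals $\hat\omega$, and $1$ otherwise. A wrong action absorbs it with prize $0$. In the last step, a player whose sign differs from $\hat\omega$ becomes an entrant of the gate's kind, with a uniform tag.
- *Signaling ($\ell$ steps).* For each entrant state $e$, each referee probes the set consisting of $e$ and all referee states with flag $e$ on. It sets its flag $e$ to the result.
- *Settlement (one step).* An entrant *sees* $e$ if its probe of the referees with flag $e$ on succeeds. A thief *wins* prize $0.8$ if it sees no guard and no thief with the other tag. A guard *wins* prize $1$ if it sees a thief and no guard with the other tag. Other entrants get prize $0$. Referees clear their flags.

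**Rewards.** In one final step, the remaining players get prize $0.7$. At each time $t\ge\lfloor T/2\rfloor$, an absorbed agent receives its prize. All other rewards are zero.

### Almost Nash equilibria with polynomially many agents

In this example, equilibrium fails because one agent can be pivotal. To prove Theorem 2, we use excused agents to hide individual deviations.

The trajectories of a small sample of agents form a *signal* that approximately determines all neighborhood fields. Agents respond to the law of this signal, which need not be concentrated. Small fixed bonuses ensure that almost all of them have a unique response.

A small set of *jammers* follows policies chosen to produce entropy. By Lipschitz continuity, the other agents can be simulated using only a few exact neighborhood counts of the jammers. The number of these counts grows like the square root of the number of jammers. With enough jammers, their noise therefore hides any deviation of a typical agent, however unstable the dynamics are.

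## 5 Conclusion

For Lipschitz graph games in the parameter range of Corollary 1, we have determined the logarithm of the worst-case population threshold up to constant factors. A guarantee for all agents requires an exponential population, whatever local Markov policies are used. A guarantee for almost all agents requires only a polynomial one. Our positive result uses a fixed point theorem and gives no efficient algorithm. Its optimal degree remains open, as does the question whether it suffices to excuse $\mathrm{poly}(T,\log N)$ agents.

## A Appendix

### A.1 Theoretical details

This section constructs the tuple of Theorem 2 and states the intermediate results. Their proofs follow in Appendix A.2.

Logarithms and entropies $H$ are in base $e$ unless indicated. We use the following standard consequence of Hoeffding's lemma. If, for each $a$ in a finite set $\mathcal A$, the variables $A^a_1,\dots,A^a_R\in[0,1]$ are independent, then

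$$\mathbb E\max_a\frac1R\sum_{s=1}^R(A^a_s-\mathbb EA^a_s)\le\sqrt{\frac{\log|\mathcal A|}{2R}}.\tag{1}$$

For a finitely supported law $\mathsf m$ on $\mathbb Z^d$, define $\|v\|_{\mathsf m}=d_{\rm TV}(\mathsf m,\mathsf m*\delta_v)$. This function of $v$ is symmetric, subadditive and at most one.

**Lemma A.1.** If $Y\sim\mathsf m$, $A$ and $A'$ are independent and finitely supported, and $A,A'$ have the same law, then
$$\mathbb E\|A-A'\|_{\mathsf m}\le\sqrt{2(H(Y+A)-H(Y))}.$$

**Lemma A.2.** Let $\mathsf m=\mathsf m_1*\dots*\mathsf m_R$ and $\frac1R\sum_s\|v\|_{\mathsf m_s}\le\frac12$. For $16/R\le\zeta\le1$,
$$\sum_y\big((1-\zeta)\mathsf m(y)-\mathsf m(y-v)\big)_+\le2e^{-\zeta^2R/128}.$$

**Parameters.** By increasing $K$, we may assume $K=\lfloor N^{1/800}\rfloor$. We take $K_0$ large throughout, so that in particular $\log N\le K$. Constants in $O(\cdot)$ are absolute. Set

$$\delta=K^{-6},\quad \kappa=K^{-10},\quad B=K^{13},\quad k=K^{16},\quad R=K^{138},\quad g=K^{244},\quad n=gR=K^{382},\quad \Delta=2K^{202}.$$

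**Splitting a transition.** For $0<\varrho<K^{-2}$, let $Q^\varrho_t(\cdot\mid x,u,\hat\nu)$ be the normalization of $(P_t(\cdot\mid x,u,\hat\nu)-L\varrho)_+$. The latter measure has mass at least $1-K^2\varrho$, so

$$P_t(\cdot\mid x,u,\nu)\ge(1-K^2\varrho)\,Q^\varrho_t(\cdot\mid x,u,\hat\nu)\qquad\text{if }\|\nu-\hat\nu\|\le\varrho.\tag{2}$$

Such a transition can thus be simulated with an independent coin that shows tails with probability $K^2\varrho$. On heads we draw from $Q^\varrho_t$, which uses the *center* $\hat\nu$ but not $\nu$. On tails we draw from the normalized remainder.

**Signal.** Draw agents $j_1,\dots,j_k$ uniformly, independently of each other and of the game. The signal $Z$ consists of their identities and state trajectories. It takes values in a set $\mathcal Z$ with $\log|\mathcal Z|\le K^{18}$ and determines

$$\hat{\mathbb G}^i_t(Z)=\frac1k\sum_{a=1}^k\xi_{ij_a}\delta_{X^{j_a}_t}.$$

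Under every tuple, Hoeffding's inequality gives

$$\mathbb P\big(\exists i,t:\|\hat{\mathbb G}^i_t-\mathbb G^i_t\|>\delta/2\big)\le2NK^2e^{-K^2/2}\le K^{-3}.\tag{3}$$

For a path $\gamma=(x_t,u_t)_{t\in\mathcal T}$, let $\chi(\gamma)=(\mathbf 1_{x_t=x})_{t,x}\in\mathbb Z^{\mathcal T\times\mathcal X}$. For $z\in\mathcal Z$, let $q_i^{\sigma,z}$ be the path law with initial law $\mu_0$, policy $\sigma$ and transitions $Q^\delta_t(\cdot\mid x,u,\hat{\mathbb G}^i_t(z))$. Let $V_i(\sigma,z)$ be the mean under this law of

$$\mathcal R_i(\gamma,z)=\sum_tr_t(x_t,u_t,\hat{\mathbb G}^i_t(z)).$$

Replacing the argument $z$ of a function by a law on $\mathcal Z$ means taking the expectation.

**Options.** A *hybrid* follows a deterministic policy before some time $\tau\in\{0,\dots,T\}$ and acts uniformly from time $\tau$ on. An *option* is a pair $o=(\pi,\lambda)$ consisting of a deterministic policy and a list $\lambda=(\sigma_1,\dots,\sigma_{|\lambda|})$ of at most $B$ hybrids. For $|\lambda|<b\le B$, let $\sigma_b$ be the uniform policy. There are at most $\exp(K^{16})$ options.

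With independent paths $\gamma_b\sim q_i^{\sigma_b,z}$, define

$$h_i(\lambda,z)=H\Big(\sum_{b\le|\lambda|}\chi(\gamma_b)\Big),\qquad f_i(o,z)=V_i(\pi,z)+h_i(\lambda,z)-\kappa|\lambda|.$$

Note that $0\le h_i\le K^2\log(B+1)\le K^3/2$. Let $\mathcal N$ be the set of empirical laws of $K^{83}$ elements of $\mathcal Z$, so that $\log|\mathcal N|\le K^{101}$.

Given *bonuses* $\beta_i(o)$ and $c\in\mathcal N$, call agent $i$ *$c$-stable* if one option exceeds all others in $f_i(o,c)+\beta_i(o)$ by more than $K^{-30}$. Denote the list entries of this option by $\sigma^c_{i,b}$.

**Lemma A.3.**
(a) For every law $\rho$ on $\mathcal Z$, some $c\in\mathcal N$ satisfies $|f_i(o,\rho)-f_i(o,c)|\le K^{-30}/2$ for all $i,o$.
(b) There are bonuses in $[0,\kappa]$ such that, for every $c\in\mathcal N$, all but at most $2NK^{-3}$ agents are $c$-stable.

We fix such bonuses.

**Jammers.** Consider labels $(e_l,b_l)\in\mathcal V_N\times\{1,\dots,B\}$ for $l=1,\dots,n$, divided into $R$ groups of size $g$. The agents $e_l$ will be the jammers.

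Give each index $l$ a set of $T$ independent *coarse coins* with tails probability $K^2\delta$. Let $\mathcal C$ be the set of indices with no tails. Give each agent $T$ independent *fine coins* with tails probability $K^2\Delta/N$. Let $\mathcal S$ be the set of agents with some tails. Then

$$\mathbb P(l\notin\mathcal C)\le K^{-3},\qquad\mathbb E|\mathcal S|\le K^3\Delta.$$

Define the additive map $\psi_i(v)=(\xi_{ji}v(t,x))_{j\in\mathcal S,t,x}$. Thus $\psi_i\chi(\gamma)$ is the contribution of a path of agent $i$ to the neighborhood counts of the agents in $\mathcal S$.

The following objects depend on the labels and on $(c,z,\mathcal S,\mathcal C)$. Let $\mathsf m_s$ be the law of $\sum_l\psi_{e_l}\chi(\gamma_l)$, where the sum runs over those $l\in\mathcal C$ in group $s$ for which $e_l$ is $c$-stable. Here the paths $\gamma_l$ are independent with laws $q_{e_l}^{\sigma^c_{e_l,b_l},z}$. Set

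$$|v|_i=\frac1R\sum_{s=1}^R\|\psi_i(v)\|_{\mathsf m_s},\qquad D_i(\sigma)=\mathbb E|\chi(\gamma)-\chi(\gamma')|_i,\qquad w_i=\frac1B\sum_{b=1}^BD_i(\sigma^c_{i,b}),$$

where $\gamma,\gamma'\sim q_i^{\sigma,z}$ are independent. Put $w_i=0$ if $i$ is not $c$-stable. The function $|\cdot|_i$ is symmetric, subadditive and at most one. It measures how visible a change of path is through the jammers' noise.

**Lemma A.4.** There are labels with distinct $e_l$ such that
$$\mathbb E_{\mathcal S,\mathcal C}\max_{c,z}\frac1N\sum_iw_i=O(K^{-18}).$$

We fix such labels.

**The policy tuple.** An option $(\pi,\lambda)$ *prescribes* the policy $\sigma_{b_l}$ to jammer $e_l$, and $\pi$ to any agent that is not a jammer. Given a tuple with signal law $\rho$, assign to agent $i$ the convex hull in $\Pi$ of the policies prescribed by the maximizers of $f_i(o,\rho)+\beta_i(o)$.

The law $\rho$ is continuous in the tuple. This correspondence therefore has a closed graph and nonempty convex values, and Kakutani's theorem gives a fixed point $\boldsymbol\pi$.

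From now on, $\rho$ is the signal law of $\boldsymbol\pi$, and $c$ is given by Lemma A.3(a). A $c$-stable agent has the same unique maximizer at $\rho$ as at $c$, so it follows exactly the prescribed policy. Call an agent *good* if it is $c$-stable and not a jammer.

With $\gamma^0\sim q_i^{\rm uniform,z}$, define

$$d_i(\gamma)=\mathbb E_{\gamma^0}|\chi(\gamma)-\chi(\gamma^0)|_i,\qquad\bar d_i(\pi)=\mathbb E_{\gamma\sim q_i^{\pi,z}}\,d_i(\gamma).$$

The next lemma passes from the policies in an agent's list to all of its deterministic policies.

**Lemma A.5.** Let $i$ be good and $\pi$ deterministic. Then $V_i(\pi,\rho)\le V_i(\pi^i,\rho)+\kappa$. Moreover, there is a function $\varphi_i(\pi,\cdot):\mathcal Z\to[0,1]$ with $\varphi_i(\pi,\rho)\le2K^{-3}$ such that, for all $z,\mathcal S,\mathcal C$,
$$\bar d_i(\pi)\le\varphi_i(\pi,z)+2K^{15}w_i.$$

Finally, a typical agent can evaluate a deviation as if the law of the signal were fixed.

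**Lemma A.6.** For any deterministic policies $\hat\pi^1,\dots,\hat\pi^N$,
$$\frac1N\sum_{i\text{ good}}\big|J_i(\hat\pi^i,\boldsymbol\pi^{-i})-V_i(\hat\pi^i,\rho)\big|=O(K^{-2}).$$

### A.2 Proofs

#### A.2.1 Proof of Proposition 1

For a tuple, define deterministic marginals $\mu^i_t$ and fields $\bar{\mathbb G}^i_t=\frac1N\sum_j\xi_{ij}\mu^j_t$ recursively, using $\bar{\mathbb G}^i_t$ in the transitions. Map the tuple to the set of tuples supported on maximizers of the optimal action value functions for these fields. Kakutani's theorem gives a tuple in which each policy is optimal against its deterministic fields.

Allow one agent to deviate. Couple the agents maximally, step by step, with independent copies that use the same policies and the fields $\bar{\mathbb G}^i_t$. Let $a_t$ be the largest probability that an agent has separated from its copy by time $t$. Put $b=3\sqrt{|\mathcal X|/N}$. Then

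$$\mathbb E\|\mathbb G^i_t-\bar{\mathbb G}^i_t\|\le2a_t+\sqrt{|\mathcal X|/N}+2/N\le2a_t+b,\qquad a_{t+1}\le a_t+\tfrac L2(2a_t+b).$$

Hence $2a_t+b\le(1+L)^tb$. Each objective is thus within $T(1+L)^Tb$ of the objective of its copy. Applying this with and without the deviation proves the claim. ∎

#### A.2.2 Proof of Theorem 1

We first choose $\Lambda$ large and then $C$ large. If the range of $N$ is empty, there is nothing to prove. Otherwise $\ell\ge2\log_2N\ge5$, and prizes are assigned within

$$\ell+2+M(3\ell+5)\le5M\ell\le T/2$$

steps. An agent's objective is therefore $\lceil T/2\rceil$ times its expected prize, where referees count as having prize $0$.

Each transition depends on $\mathbb G$ through at most four independent bits, whose parameters are $2\Lambda$-Lipschitz. Assumption 1 thus holds with $L_0=16\Lambda$.

**An ideal game.** In the *ideal game*, voting ends with all agents holding one uniform sign $\omega$, we always have $\hat\omega=\omega$, and entrants see exactly the occupied entrant states. We claim that, under every tuple, each agent's expected prizes in the two games differ by at most $\alpha$.

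Let $s_t$ be the average voter sign. By the central limit theorem, there is an absolute $a>0$ such that $|s_0|\ge a/\sqrt N$ with probability at least $1-\alpha/4$ for large $N$. While $2^ta/\sqrt N\le|s_t|<1/\Lambda$, Chebyshev's inequality gives

$$\mathbb P\big(|s_{t+1}|<2|s_t|\;\big|\;s_t\big)\le\frac1{N(\Lambda-2)^2s_t^2}\le\frac{4^{-t}}{a^2(\Lambda-2)^2}.$$

These bounds sum to at most $\alpha/4$. Once $|s_t|\ge1/\Lambda$, all voters agree from the next step on. Voting thus ends in agreement with probability at least $1-\alpha/2$, and the common sign is uniform by symmetry.

Except with probability $\alpha/4$, there are at least $\alpha N/2$ referees. As we may assume $\alpha\Lambda\ge8$, we then have $\hat\omega=\omega$ throughout. Flags do not affect players, so the two games can be coupled to have the same entrants in all rounds.

If an entrant state is unoccupied, its flag stays off. If it is occupied, let $c_t\ge1$ count the agents in the probed set after $t$ signaling steps. While $\Lambda c_t<N$, the next number of flagged referees is binomial with mean at least $\alpha\Lambda c_t/2\ge4c_t$. By Chebyshev's inequality, $c_{t+1}\ge2c_t$ except with probability $8/(\alpha\Lambda c_t)$. Once $\Lambda c_t\ge N$, all referees are flagged from the next step until settlement.

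Each flag therefore fails with probability at most $16/(\alpha\Lambda)$. A given agent is affected by only four flags, in the one round in which it enters. Taking $64/(\alpha\Lambda)\le\alpha/4$ proves the claim.

Call an agent *regular* if $\mathcal E_i\le T/1000$. From now on we work in the ideal game, where a regular agent can gain at most $0.002+2\alpha=0.004$ in expected prize. Always playing $0$ earns $0.7(1-\alpha)$, so every regular agent earns at least $0.69$.

**Commitment.** There are $2M+1\le N/3$ *roles*: entering at one of the gates, or remaining a player until the end. Order them in time. For a fixed agent, let $q_a(\omega)$ be the probability of role $a$ given $\omega$. For distinct roles $a,a'$, we claim that

$$q_a(+)\,q_{a'}(-)\le4^{-\ell}\le N^{-4}.\tag{4}$$

By exchanging signs, we may assume that $a$ is the earlier role. If $\omega=+$, entering at gate $a$ requires playing $1$ in all $\ell$ middle steps as a player with sign $-$. If $\omega=-$, passing that gate without entering requires playing $0$ at the same times in the same state. Let $y_t$ be the probability that the agent plays $1$ there. The product in (4) is at most $\prod_ty_t(1-y_t)\le4^{-\ell}$, as claimed.

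A regular agent has $\sum_aq_a(\omega)\ge2\cdot0.69-1>1/3$ for both signs. Some role $a^*$ thus has $q_{a^*}(+)\ge1/N$. By (4), $\sum_{a\ne a^*}q_a(-)\le N^{-2}$. It follows that $q_{a^*}(-)\ge1/N$, and (4) gives $\sum_{a\ne a^*}q_a(+)\le N^{-2}$ as well. We call $a^*$ the agent's *own role*. It takes any other role with total probability at most $N^{-2}$.

**A quiet round.** Suppose that at most $m$ agents are irregular. Each agent enters at most once, so in some round the expected number of irregular entrants is at most $m/M=0.01$. Fix this round.

Call an entry in it *stray* if the entrant is irregular or is outside its own role. A stray entry occurs with probability at most $0.01+1/N\le0.011$. A *regular thief* or *regular guard* is a regular agent whose own role is the corresponding gate of this round.

In any round, only one kind of entrant can win. If there are $j$ entrants of that kind, they win only when all their tags agree. The expected number of winners per round is thus at most $\max_jj2^{1-j}=1$. Hence at most $100M$ agents win with probability above $0.01$. Since $N\ge Cm$, at least two regular agents earn at most $0.71$. Call these agents *modest*.

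By playing $1$ throughout one gate and $0$ elsewhere, an agent enters at that gate with probability $1-\alpha$. This does not change the entries of other agents. There are three cases.

**First case: no regular thief and no regular guard.** A modest agent can enter as a thief and earn at least $0.8(1-0.012)>0.79$. This contradicts its regularity.

**Second case: a regular thief but no regular guard.** A regular thief wins in this round with probability at least $(0.69-N^{-2})/0.8\ge0.86$. A modest agent other than this thief can enter as a guard and earn at least $0.86-0.012>0.84$. This is again a contradiction.

**Third case: a regular guard.** The guard wins in this round with probability at least $0.68$, so a thief is present with at least that probability. Stray entries cannot account for this, so there is a regular thief. It wins in this round with probability at least $0.86$. The two winning events are disjoint, which is impossible.

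Thus more than $m$ agents are irregular. ∎

#### A.2.3 Proof of Lemma A.1

Let $\bar{\mathsf m}$ be the law of $Y+A$. By the triangle inequality, Pinsker's inequality and Jensen's inequality,

$$\mathbb E\|A-A'\|_{\mathsf m}\le2\,\mathbb E\,d_{\rm TV}(\mathsf m*\delta_A,\bar{\mathsf m})\le\sqrt{2I(A;Y+A)}.$$

The mutual information equals $H(Y+A)-H(Y)$. ∎

#### A.2.4 Proof of Lemma A.2

We combine the Bernoulli part decomposition of McDonald (1979) with the binomial estimate used for privacy by Dwork et al. (2006). The case $v=0$ is trivial.

The measure $a_s(y)=\min\{\mathsf m_s(y),\mathsf m_s(y+v)\}$ has mass $1-\|v\|_{\mathsf m_s}$, and

$$\mathsf m_s\ge a_s*\tfrac12(\delta_0+\delta_v).$$

A sample from $\mathsf m_s$ can therefore be generated so that, with probability $1-\|v\|_{\mathsf m_s}$, it contains an independent fair bit times $v$ as a summand. Let $n_0$ count the indices $s$ for which this happens. Since $\mathbb En_0\ge R/2$, we have $n_0\ge R/4$ except with probability $e^{-R/8}$.

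Given everything except these bits, the sum is a translate of $v\cdot\mathrm{Bin}(n_0,1/2)$. The expression in the lemma is convex in $\mathsf m$ and at most one, so it suffices to bound it for these laws with $n_0\ge R/4$.

The ratio of the binomial probabilities at $j-1$ and $j$ is $j/(n_0-j+1)$. Since $\zeta n_0\ge4$, it is at least $1-\zeta$ whenever $j\ge n_0/2-\zeta n_0/8$. The remaining $j$ have probability at most $e^{-\zeta^2n_0/32}\le e^{-\zeta^2R/128}$. Adding the two error probabilities finishes the proof. ∎

#### A.2.5 Proof of Lemma A.3

For (a), let $c$ be the empirical law of $K^{83}$ independent samples from $\rho$. Each function $f_i(o,\cdot)$ ranges over an interval of length at most $K^3$. By Hoeffding's inequality, the failure probability is at most $2N\exp(K^{16}-K^{17}/2)<1$.

For (b), we use exponential perturbations as in Kalai & Vempala (2005). Draw the bonuses independently from the exponential law with mean $K^{-27}$. All are at most $\kappa$, except with probability $N\exp(K^{16}-K^{17})$.

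For such a variable $\beta$ and every real $a$,
$$\mathbb P(\beta>a+K^{-30})\ge e^{-K^{-3}}\,\mathbb P(\beta>a).$$
Apply this to each option, conditionally on the other bonuses, with $a$ the bonus at which that option takes the lead. Summing over options shows that a given agent is $c$-stable with probability at least $1-K^{-3}$.

These events are independent across agents. By Hoeffding's inequality, the bound in (b) fails for some $c$ with probability at most $\exp(K^{101}-2NK^{-6})$. The two failure probabilities sum to less than one. ∎

#### A.2.6 Proof of Lemma A.4

Draw the labels independently and uniformly, and fix $c,z,\mathcal S$. Regard membership in $\mathcal C$ as part of a label. Let $A_1,\dots,A_g$ be the summands of the first group, with omitted summands set to zero. Let $A_{g+1}$ be the summand of one further independent label.

Put $u_j=H(A_1+\dots+A_j\mid\text{labels})$. We use the monotonicity of entropy increments, as in Kaimanovich & Vershik (1983). By exchangeability,

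$$u_{j+1}-u_j=I(A_1;A_1+\dots+A_{j+1}\mid\text{labels}),$$

which is nonincreasing in $j$ by data processing. Each coordinate of $A_1+\dots+A_g$ lies in $\{0,\dots,g\}$, so

$$u_{g+1}-u_g\le\frac{u_g}g\le\frac{|\mathcal S|K^2\log(g+1)}g\le\frac{|\mathcal S|K^3}g.$$

Write $\frac1N\sum_iw_i=\frac1R\sum_sF_s$, where $F_s\in[0,1]$ is the same average with $\|\psi_i(\cdot)\|_{\mathsf m_s}$ in place of $|\cdot|_i$. Given $\mathcal S$, the $F_s$ are independent and identically distributed.

Let $A'_{g+1}$ be a conditionally independent copy of $A_{g+1}$ with the same label. This label belongs to $\mathcal C$ with probability at least $1/2$. Lemma A.1 and Jensen's inequality give

$$\mathbb E[F_1\mid\mathcal S]\le2\,\mathbb E\big[\|A_{g+1}-A'_{g+1}\|_{\mathsf m_1}\mid\mathcal S\big]\le2\sqrt{2|\mathcal S|K^3/g}.$$

Apply (1) conditionally on $\mathcal S$, and then average over $\mathcal S$:

$$\mathbb E\max_{c,z}\frac1N\sum_iw_i\le2\sqrt{\frac{2K^6\Delta}g}+\sqrt{\frac{K^{101}+K^{18}}{2R}}\le5K^{-18}.$$

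The $e_l$ are distinct with probability at least $1-n^2/N\ge1/2$. Some choice of labels with distinct $e_l$ therefore achieves the bound $10K^{-18}$. ∎

#### A.2.7 Proof of Lemma A.5

Bonuses lie in $[0,\kappa]$, so the agent's option $(\pi^i,\lambda)$ maximizes $f_i(\cdot,\rho)$ up to $\kappa$. Changing only its first component gives the first claim.

Comparison with the empty list gives $\kappa|\lambda|\le K^3/2+\kappa$, so $|\lambda|<B$. Any hybrid $\sigma$ can therefore be appended to $\lambda$. Let $\eta(\sigma,z)\ge0$ be the resulting increase in $h_i(\lambda,z)$. Near optimality gives $\eta(\sigma,\rho)\le2\kappa$.

**One hybrid.** Fix $z$, and let $\mathsf n$ be the law of the sum in the definition of $h_i(\lambda,z)$. For a fixed vector $v$, couple $Y,Y'\sim\mathsf n$ so that $Y'-Y=v$ except with probability $\|v\|_{\mathsf n}$. With an independent $Y''\sim\mathsf n$, subadditivity gives

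$$|v|_i\le\|v\|_{\mathsf n}+\mathbb E|Y'-Y''|_i+\mathbb E|Y''-Y|_i\le\|v\|_{\mathsf n}+2Bw_i.$$

Take $v=\chi(\gamma)-\chi(\gamma')$ for independent $\gamma,\gamma'\sim q_i^{\sigma,z}$. Lemma A.1 yields

$$D_i(\sigma)\le\sqrt{2\eta(\sigma,z)}+2Bw_i.$$

**A chain of hybrids.** Let $\sigma^\tau$ follow $\pi$ before time $\tau$ and act uniformly afterwards. Then $\sigma^0$ is uniform and $\sigma^T=\pi$. Consecutive hybrids differ at one time only, so $q_i^{\sigma^{\tau+1},z}\le|\mathcal U|\,q_i^{\sigma^\tau,z}$.

For independent $\gamma^\tau\sim q_i^{\sigma^\tau,z}$, it follows that

$$\bar d_i(\pi)\le\sum_{\tau<T}\mathbb E|\chi(\gamma^{\tau+1})-\chi(\gamma^\tau)|_i\le|\mathcal U|\sum_{\tau<T}D_i(\sigma^\tau).$$

Since $\bar d_i\le1$, we may take $\varphi_i(\pi,z)=\min\{1,|\mathcal U|\sum_{\tau<T}\sqrt{2\eta(\sigma^\tau,z)}\}$. By Jensen's inequality, $\varphi_i(\pi,\rho)\le2K^2\sqrt\kappa=2K^{-3}$. ∎

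#### A.2.8 Proof of Lemma A.6

Draw a *batch* $I$ of $R$ independent uniform agents, independently of all coins. With probability $1-O(K^{-3})$, its members are distinct and none is a jammer. Fix such a batch until the last step. Jammers and batch members are called *inside*, and all other agents *outside*.

**An auxiliary system.** We make three changes to the dynamics and the signal.

1. The agents $j_1,\dots,j_k$ are drawn uniformly from the outside agents.

2. An inside agent $j$ makes its transition with the field $\mathbb F^j_t$, defined as the contribution of the outside agents to $\mathbb G^j_t$. If this contribution is farther than $\delta$ from $\hat{\mathbb G}^j_t$, we set $\mathbb F^j_t=\hat{\mathbb G}^j_t$ instead. We simulate the transition by (2), with radius $\delta$ and center $\hat{\mathbb G}^j_t$. Jammers use their coarse coins, and batch members receive coarse coins of their own.

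   Each inside agent has an independent *seed* that generates its initial state, its actions and its draws from $Q^\delta$. Running the seed with a fixed $z$ and only heads gives a path $\gamma_j^z$, whose law is $q_j^{\sigma,z}$ if $j$ uses policy $\sigma$. If all coarse coins of $j$ show heads, its actual path is $\gamma_j=\gamma_j^Z$.

3. Call the agents in $\mathcal H=\{e_l:l\in\mathcal C,\ e_l\text{ is }c\text{-stable}\}$ *hidden*. For $a\in\mathcal H$, let $\bar\mu^z_{a,t}$ be the state marginal of $q_a^{\pi^a,z}$ at time $t$. It depends on the states in $z$ only through times before $t$. For an outside agent $j$, put
$$\tilde{\mathbb G}^j_t=\frac1N\sum_{a\notin\mathcal H\cup I}\xi_{ja}\delta_{X^a_t}+\frac1N\sum_{a\in\mathcal H}\xi_{ja}\bar\mu^Z_{a,t}.$$
   Agent $j$ uses the field $\mathbb G^j_t$, replaced by $\tilde{\mathbb G}^j_t$ if the two are farther than $\Delta/N$ apart. We simulate its transition by (2), with radius $\Delta/N$, center $\tilde{\mathbb G}^j_t$ and its fine coins.

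Consider either $\boldsymbol\pi$ or a deviation by one batch member. We claim that the joint laws of the signal and all paths satisfy

$$d_{\rm TV}(\text{original system},\text{auxiliary system})=O(K^{-3}).\tag{5}$$

The first change costs at most $k(n+R)/N$.

For the second change, couple the systems step by step. As long as they agree and the event in (3) has not occurred, each inside field changes by at most $(n+R)/N\le\delta/2$, and no replacement takes place. The cost is at most $K^{-3}+TL(n+R)^2/N$.

For the third change, condition on the sample and the coarse coins, and apply Hoeffding's inequality to the seeds. Except with probability $2|\mathcal Z|NK^2e^{-2K^{20}}$, we have for all $z,j,t,x$ that

$$\Big|\sum_{a\in\mathcal H}\xi_{ja}\big(\chi(\gamma_a^z)(t,x)-\bar\mu^z_{a,t}(x)\big)\Big|\le K^{10}\sqrt n=K^{201}.$$

On this event, $N\|\mathbb G^j_t-\tilde{\mathbb G}^j_t\|\le K^{202}+R\le\Delta$, so no replacement takes place. This proves (5).

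**The likelihood of the counts.** Fix a good agent $i\in I$. In the auxiliary system, condition on the sample, all fine coins, all coarse coins except those of $i$, and all private randomness of the agents not in $\mathcal H\cup\{i\}$. Denote this information by $\mathcal F$, and put

$$Y=\sum_{a\in\mathcal H\cup\{i\}}\psi_a\chi(\gamma_a).$$

Given $\mathcal F$, the states at time $t+1$ of all agents not in $\mathcal H\cup\{i\}$ are functions of the coordinates of $Y$ up to time $t$. This follows by induction from three observations:

- An outside agent $j\notin\mathcal S$ uses only $\tilde{\mathbb G}^j_t$, which involves no actual state from $\mathcal H\cup\{i\}$.
- An outside agent $j\in\mathcal S$ also uses $\mathbb G^j_t$, whose missing part is recorded in $Y$.
- The fields of inside agents involve only outside states.

In particular, the signal is a function $z(Y)$, and the fields $\mathbb F^i_t$ are functions of $Y$. These functions do not depend on the policy of $i$. Below, $y$ ranges over the values of $Y$ obtainable from arbitrary paths.

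Let $\tilde q^\sigma(\cdot\mid y)$ be the path law for policy $\sigma$ and kernels $P_t$, with the fields $\mathbb F^i_t$ fixed at their values for $Y=y$. By (2),

$$d_{\rm TV}\big(\tilde q^\sigma(\cdot\mid y),q_i^{\sigma,z(y)}\big)\le TK^2\delta\le K^{-3}.\tag{6}$$

Suppose $i$ uses $\sigma$. Multiplying the probabilities of successive steps, prescribed paths $(\gamma_a)_{a\in\mathcal H\cup\{i\}}$ with count vector $y$ have conditional probability
$$\tilde q^\sigma(\gamma_i\mid y)\prod_{a\in\mathcal H}q_a^{\pi^a,z(y)}(\gamma_a).$$
Write $\mathsf m^z=\mathsf m_1*\dots*\mathsf m_R$. Summing over the hidden paths gives

$$\mathbb P(Y=y,\gamma_i=\gamma\mid\mathcal F)=\tilde q^\sigma(\gamma\mid y)\,\mathsf m^{z(y)}\big(y-\psi_i\chi(\gamma)\big).\tag{7}$$

**Hiding the deviation.** Define

$$\begin{aligned}\mathsf P(y,\gamma,\hat\gamma)&=\tilde q^{\pi^i}(\gamma\mid y)\,\tilde q^{\hat\pi^i}(\hat\gamma\mid y)\,\mathsf m^{z(y)}\big(y-\psi_i\chi(\gamma)\big),\\ \hat{\mathsf P}(y,\gamma,\hat\gamma)&=\tilde q^{\pi^i}(\gamma\mid y)\,\tilde q^{\hat\pi^i}(\hat\gamma\mid y)\,\mathsf m^{z(y)}\big(y-\psi_i\chi(\hat\gamma)\big).\end{aligned}$$

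By (7), both are probability laws. Under $\mathsf P$, agent $i$ follows $\pi^i$ along $\gamma$, and $\hat\gamma$ affects nobody. Under $\hat{\mathsf P}$, it deviates along $\hat\gamma$.

By (3), (5), (6) and Lipschitz continuity of the rewards,

$$\begin{aligned}\mathbb E\,\mathbb E_{\hat{\mathsf P}}\mathcal R_i(\hat\gamma,z(y))&=J_i(\hat\pi^i,\boldsymbol\pi^{-i})+O(K^{-2}),\\ \mathbb E\,\mathbb E_{\mathsf P}\mathcal R_i(\hat\gamma,z(y))&=V_i(\hat\pi^i,\rho)+O(K^{-2}),\end{aligned}\tag{8}$$

where the outer expectations are over $\mathcal F$.

Let $\zeta=K^{-3}$, and use $(\mathsf P-\hat{\mathsf P})_+\le\zeta\mathsf P+((1-\zeta)\mathsf P-\hat{\mathsf P})_+$. For each fixed $(z,\gamma,\hat\gamma)$ with $|\chi(\hat\gamma)-\chi(\gamma)|_i\le1/2$, Lemma A.2 bounds the sum of the last term over all $y$ with $z(y)=z$. Hence

$$d_{\rm TV}(\mathsf P,\hat{\mathsf P})\le\mathsf P\big(|\chi(\hat\gamma)-\chi(\gamma)|_i>\tfrac12\big)+\zeta+2|\mathcal Z|(|\mathcal X||\mathcal U|)^{2T}e^{-K^{132}/128}.$$

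The last two terms are $O(K^{-3})$. The first is at most $2\,\mathbb E_{\mathsf P}[d_i(\gamma)+d_i(\hat\gamma)]$, by Markov's inequality and subadditivity. Together with (6) and (8), this gives

$$\big|J_i(\hat\pi^i,\boldsymbol\pi^{-i})-V_i(\hat\pi^i,\rho)\big|\le2K\,\mathbb E\big[d_i(\gamma_i)+\bar d_i(\hat\pi^i)\big]+O(K^{-2}).\tag{9}$$

Here $d_i$ and $\bar d_i$ are evaluated at $(Z,\mathcal S,\mathcal C)$. The expectation is in the auxiliary system without deviations, which is the same for all $i\in I$.

We now average (9) over the batch, writing $\langle a_i\rangle=\frac1R\sum_{i\in I\text{ good}}a_i$. Since $Z$ may be correlated with the seeds and coins, we use bounds that are uniform in $z$.

**First term.** We have $\gamma_i=\gamma_i^Z$ except with probability $K^{-3}$. Given $(\mathcal S,\mathcal C)$, and for fixed $z$, the variables $d_i(\gamma_i^z)$ are independent with means $\bar d_i(\pi^i)$. By (1),

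$$\mathbb E\langle d_i(\gamma_i)\rangle\le\mathbb E\langle\bar d_i(\pi^i)\rangle+K^{-3}+\sqrt{K^{18}/R}.$$

Good agents use deterministic policies, so the first term reduces to one of the same form as the second.

**Second term.** By (5), the law of $Z$ is within $O(K^{-3})$ of $\rho$ in total variation. For any deterministic policies $\tilde\pi^i$, Lemma A.5 thus gives

$$\mathbb E\langle\bar d_i(\tilde\pi^i)\rangle\le O(K^{-3})+2K^{15}\,\mathbb E_{\mathcal S,\mathcal C}\max_z\frac1R\sum_{i\in I}w_i.$$

**Averaging over the batch.** The last expression is defined and nonnegative for every batch, and $I$ is independent of $(\mathcal S,\mathcal C)$. By (1) and Lemma A.4,

$$\mathbb E_{I,\mathcal S,\mathcal C}\max_z\frac1R\sum_{i\in I}w_i\le O(K^{-18})+\sqrt{K^{18}/R}=O(K^{-18}).$$

The batches excluded at the start contribute at most $T\cdot O(K^{-3})$ to the average of the left side of (9). The expected batch average of that left side is therefore $O(K^{-2})$. It equals the average in the lemma. ∎

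#### A.2.9 Proof of Theorem 2

Let $\hat\pi^i$ be a deterministic best response to $\boldsymbol\pi^{-i}$. For a good agent, Lemma A.5 gives

$$\mathcal E_i(\boldsymbol\pi)\le\big|J_i(\hat\pi^i,\boldsymbol\pi^{-i})-V_i(\hat\pi^i,\rho)\big|+\kappa+\big|V_i(\pi^i,\rho)-J_i(\boldsymbol\pi)\big|.$$

Apply Lemma A.6 once to the best responses and once to the good agents' own policies. At most $2NK^{-3}+n$ agents are not good, and each has exploitability at most $K$. The average exploitability is therefore $O(K^{-2})$, which is at most $1/K$ for large $K_0$. The last claim follows from Markov's inequality. ∎

#### A.2.10 Proof of Corollary 1

Proposition 1 gives $\log N^*=O(T)$. For $p>0$, Theorem 2 with $K=\lceil\max\{K_0,T,|\mathcal X|,|\mathcal U|,L,1/(\varepsilon p)\}\rceil$ gives $\log N^*=O(\log(T/p))$.

For the lower bound, pad the game of Theorem 1 with unreachable states and duplicate actions. For large $T$, either accuracy in the corollary is at most $T/1000$. It suffices to choose $m$ and $N$ in the range of Theorem 1 with $\lceil pN\rceil\le m$.

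- If $p\le1/T$, take $m=1$ and $N=\lfloor\min\{1/p,2^{T/C}\}\rfloor$. In this case $\log(1/p)\ge\frac12\log(T/p)$.
- If $1/T<p\le1/C$, take $m=\lceil\sqrt T\rceil$ and $N=\lfloor m/p\rfloor$. Then $Cm\le N\le mT\le2^{T/(Cm)}$ for large $T$.

In both cases, $N^*>N$ and $\log N=\Omega(\min\{T,\log(T/p)\})$. ∎
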